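\documentclass[a4paper]{article}
\usepackage{fullpage}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumerate}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}
\allowdisplaybreaks

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{notation}[theorem]{Notation}

\newcommand{\N}{\mathbb{N}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\TT}{\mathbb{T}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\Var}{Var}

\title{An exact convergence criterion for Halpern-type proximal point algorithms with diffuse weights in arbitrary complete CAT(0) spaces}
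\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
We study Halpern's iteration and the Halpern-type proximal point algorithm with arbitrary positive step sizes. The weights are assumed to satisfy Halpern's two conditions and to be diffuse, which means that they asymptotically ignore sets of times of Banach density zero. We prove that these algorithms converge strongly in all complete CAT(0) spaces, locally compact or not, if and only if they converge for the rotations of the plane, respectively for the resolvents of their generators. This amounts to an explicit condition on exponential sums. For Halpern's iteration we also bound the residual, uniformly over all CAT(0) spaces, in terms of the logarithm of these sums, and we show using buildings that a logarithmic dependence is unavoidable.
\end{abstract}

\section{Introduction}

The proximal point algorithm of Martinet \cite{Mar70} and Rockafellar \cite{Roc76} searches for a zero of a monotone operator by successively applying its resolvents $T_n$, of orders $\gamma_n>0$. G\"uler \cite{Gul91} showed that the resulting sequence need not converge strongly. The standard remedy, which goes back to Halpern \cite{Hal67}, is to pull each iterate towards an anchor point $u$:
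\begin{equation}\label{alg}
x_{n+1}=\alpha_nu+(1-\alpha_n)T_nx_n .
\end{equation}
Here the weights $\alpha_n\in[0,1]$ are required to satisfy Halpern's conditions
\begin{equation}\label{halp}
\lim_{n\to\infty}\alpha_n=0,\qquad \sum_{n=0}^\infty\alpha_n=\infty .
\end{equation}
When all the $T_n$ equal a single nonexpansive mapping, \eqref{alg} is Halpern's iteration.

Convergence theorems add some further hypothesis to \eqref{halp}. For a single mapping, Wittmann \cite{Wit92} assumes $\sum|\alpha_{n+1}-\alpha_n|<\infty$ and Xu \cite{Xu02} assumes $\alpha_{n+1}/\alpha_n\to1$; Saejung \cite{Sae10} carried both results over to CAT(0) spaces. For resolvents, the hypothesis $\gamma_n\to\infty$ of \cite{KamTak00,Xu02} was relaxed to $\inf\gamma_n>0$ by Aoyama and Toyoda \cite{AoyToy17}. Our starting point is the paper of Sipo\c s \cite{Sip21}, who proved the latter result in complete CAT(0) spaces for the jointly $(P_2)$ families of \cite{LeuNicSip18}, an axiomatic substitute for resolvents. Variants for monotone vector fields are studied in \cite{ChaKoh26}. These hypotheses are sufficient, but not necessary. That oscillating weights can cause divergence already in the plane is known, in continuous time, from the work of Cominetti, Peypouquet and Sorin \cite{ComPeySor08}.

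{\it Our aim is to show that, unless the weights concentrate on very sparse sets of times, every obstruction to strong convergence in a complete CAT(0) space is already present in the Euclidean plane.}

Put $t_n:=\gamma_0+\dots+\gamma_n$, with $\gamma_n:=1$ in the case of a single mapping. We call the weights {\it diffuse} if they asymptotically ignore sets of times of Banach density zero, and {\it non-resonant} if the sums $\sum\alpha_ke^{\ii\theta t_k}$ over suitable late intervals tend to $0$ for each non-trivial frequency $\theta$ (Definition~\ref{def}). Diffuseness holds, for example, whenever $\alpha_n/\gamma_n$ is within constant factors of a sequence decreasing to $0$, however irregularly it varies. Assuming \eqref{halp}, we prove the following.
\begin{itemize}
\item For diffuse weights, \eqref{alg} converges strongly in all complete CAT(0) spaces if and only if the weights are non-resonant (Theorem~\ref{main}). This holds for single mappings and for jointly $(P_2)$ families, and it contains the convergence theorem of \cite{Sip21}. It also yields a characterization, with no diffuseness assumption, of the parameters for which convergence survives rare errors in the anchor (Corollary~\ref{stable}).
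\item For a single mapping, the residual $d(x_n,Tx_n)$ admits a bound which is independent of the space and of the mapping and is logarithmic in the size of the exponential sums (Theorem~\ref{quant}). The bound also applies to certain sparse weights. No bound of power type is possible (Theorem~\ref{lower}). Uniform rates under Wittmann's condition were obtained in \cite{KohLeu12}.
\end{itemize}
Diffuseness cannot be omitted from Theorem~\ref{main} (Proposition~\ref{counter}). We do not obtain a necessary and sufficient condition for arbitrary non-diffuse weights and a constant anchor.

The difficulty is that a general CAT(0) space offers neither compactness nor a spectral theorem. We replace them by a nonlinear form of the Koopman--von Neumann decomposition \cite{KooNeu32}: at most times, an orbit is approximated by almost periodic points as well as it is by the points of any given compact set (Lemma~\ref{kvn}). To prove this we pass from points to their distance functions, which form a relatively compact set, and then to an invariant measure, in the manner of Furstenberg's correspondence principle. Almost periodicity of orbits which are themselves relatively compact is classical; see \cite{DafSle73} and, for Hadamard spaces, \cite{KhaPou19}.

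The residual bound rests on a different idea, namely that the iteration is well approximated by one which uses the anchor at only a few random times. This is close to Sturm's law of large numbers \cite{Stu03} and to the sampling method of Croot and Sisask \cite{CroSis10}. Our examples are cones over incidence geometries, whose barycentres are known to behave differently from Hilbertian ones \cite{IzeNay05}.

Section~\ref{sec:prelim} fixes the terminology. Section~\ref{sec:main} contains the convergence criterion and examples, and Section~\ref{sec:quant} the quantitative results.

\section{Preliminaries}\label{sec:prelim}

We refer to \cite{Bac14,BriHae99} for background. In a CAT(0) space $(X,d)$ we write $(1-\tau)x+\tau y$ for the point of the geodesic from $x$ to $y$ at distance $\tau d(x,y)$ from $x$. Call $H:X\to[0,\infty)$ {\it strongly convex} if it is continuous and
\begin{equation}\label{cat}
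H((1-\tau)x+\tau y)\leq(1-\tau)H(x)+\tau H(y)-\tau(1-\tau)d^2(x,y)
\end{equation}
for all $x$, $y$ and $\tau\in[0,1]$. Each $d^2(z,\cdot)$ is strongly convex. If $X$ is complete, a strongly convex $H$ has a unique minimizer $z$, and
\begin{equation}\label{var}
H(x)\geq H(z)+d^2(x,z)\quad\text{for all }x\in X.
\end{equation}
In that case the nearest point projection $P_C$ onto a nonempty closed convex set $C$ exists and is nonexpansive. Fixed point sets of nonexpansive mappings are closed and convex. Comparison with a Euclidean triangle gives, for $\alpha$, $\alpha'\in[0,1]$,
\begin{multline}\label{two}
d^2(\alpha u+(1-\alpha)y,\alpha'u+(1-\alpha')y')\leq(1-\alpha)(1-\alpha')d^2(y,y')\\
+(\alpha-\alpha')\big((1-\alpha')d^2(u,y')-(1-\alpha)d^2(u,y)\big).
\end{multline}

A sequence $(T_n)$ of self-mappings of $X$ is {\it jointly $(P_2)$} with respect to $(\gamma_n)\subseteq(0,\infty)$ if, for all $n$, $m$, $x$, $y$,
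\begin{equation}\label{p2}
\frac{d^2(T_nx,T_my)+d^2(y,T_my)-d^2(y,T_nx)}{\gamma_m}\leq\frac{d^2(x,T_my)-d^2(x,T_nx)-d^2(T_nx,T_my)}{\gamma_n}.
\end{equation}
By \cite{LeuNicSip18}, such mappings are nonexpansive and all have the same fixed points. Examples include the proximal mappings of a proper convex lower semicontinuous function and, in Hilbert space, the resolvents of a maximally monotone operator. Taking for $y$ in \eqref{p2} first a fixed point $p$ and then $T_nx$, and using the triangle inequality, we get
\begin{equation}\label{p2c}
d^2(T_nx,p)\leq d^2(x,p)-d^2(x,T_nx),\qquad\frac{d(T_nx,T_mT_nx)}{\gamma_m}\leq\frac{d(x,T_nx)}{\gamma_n}.
\end{equation}

We shall treat two settings simultaneously.
\begin{itemize}
\item[(N)] All $T_n$ equal one nonexpansive mapping $T$. We put $\gamma_n:=1$, $\sigma_n:=0$, $\TT:=\N$ and $\Theta:=\R\setminus2\pi\Z$.
\item[(P)] $(T_n)$ is jointly $(P_2)$ with respect to $(\gamma_n)$. We put $\sigma_n:=\gamma_n^2$, $\TT:=[0,\infty)$ and $\Theta:=\R\setminus\{0\}$.
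\end{itemize}
In both, $t_n:=\gamma_0+\dots+\gamma_n$, the weights satisfy \eqref{halp}, and the common fixed point set $F$ is assumed nonempty. Intervals of indices are finite intervals of integers. We write $\alpha(I):=\sum_{k\in I}\alpha_k$, and similarly $\gamma(I)$ and $\sigma(I)$. A {\it window} is an interval $I\subseteq\N$ with $\alpha(I)\leq1$ and $\sigma(I)\leq1$. The notation $I\to\infty$ means $\min I\to\infty$, and `late' means that $\min I$ is large; statements about late windows hold vacuously if there are none. A set $E\subseteq\N$ has {\it Banach density zero} if $|E\cap J|/|J|\to0$ uniformly as the length $|J|$ of the interval $J$ tends to infinity.

\begin{definition}\label{def}
The weights are {\em diffuse} if, for every $E\subseteq\N$ of Banach density zero,
\begin{equation}\label{D}
\alpha(\{k\in I\mid\lfloor t_k\rfloor\in E\})\to0
\end{equation}
as $I\to\infty$ through windows. They are {\em non-resonant} if, for every $\theta\in\Theta$,
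$$\sum_{k\in I}\alpha_ke^{\ii\theta t_k}\to0$$
as $I\to\infty$ through windows.
\end{definition}

In setting (P) with $\inf\gamma_n>0$, windows have bounded cardinality, so both conditions follow from $\alpha_n\to0$. Note also that diffuseness implies $t_n\to\infty$. Otherwise there would be arbitrarily late windows with $\alpha(I)\geq1/2$, and \eqref{D} would fail for a finite set $E$.

We need an averaged version of a familiar lemma on real sequences.

\begin{lemma}\label{real}
Let $(a_n)\subseteq[0,\infty)$ and $(\beta_n)\subseteq[-\beta,\beta]$ satisfy $a_{n+1}\leq(1-\alpha_n)a_n+\alpha_n\beta_n$. Suppose there is a $c>0$ such that, for each $\eta\in(0,1/2]$, we have $\sum_{k\in I}\alpha_k\beta_k\leq c\eta^2$ for all sufficiently late intervals $I$ with $\alpha(I)\leq2\eta$. Then $a_n\to0$.
\end{lemma}

\begin{proof}
Partition a tail of $\N$ into intervals with $\eta\leq\alpha(I)\leq2\eta$. On such an interval $I=[m,n]$ we have $a_k\geq a_{n+1}-2\beta\eta$. Hence, for late $I$,
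$$a_{n+1}\leq a_m-\sum_{k\in I}\alpha_ka_k+c\eta^2\leq a_m-\eta a_{n+1}+(c+4\beta)\eta^2 .$$
The upper limit of $a_m$ along left endpoints is therefore at most $(c+4\beta)\eta$. As $a_k\leq a_m+2\beta\eta$ on $I$, we get $\limsup a_k\leq(c+6\beta)\eta$, and $\eta$ is arbitrary.
\end{proof}

Finally, we recall the spaces used in our examples. The Euclidean cone over a complete CAT(1) space $Y$ is a complete CAT(0) space. One may take for $Y$ a spherical building, or a graph of girth at least $6$ with edges of length $\pi/3$ \cite[Chapters II.3, II.5 and II.10]{BriHae99}. We denote the apex by $o$ and regard $Y$ as the unit sphere. For $y\in Y$, the function $\ell_y(x):=d(o,x)\cos\angle_o(x,y)$ is minus the Busemann function of the ray through $y$, so it is concave and $1$-Lipschitz. Suppose that $T$ is induced by an isometry of $Y$, and that $\ell_{T^{k+1}y}(u)=c>0$ whenever $k\in[m,n]$ and $\alpha_k>0$. For $k\in[m,n]$, concavity gives $\ell_{T^{k+1}y}(x_{k+1})\geq\alpha_kc+(1-\alpha_k)\ell_{T^ky}(x_k)$, and so
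\begin{equation}\label{cone}
\ell_{T^{n+1}y}(x_{n+1})\geq c\big(1-e^{-\alpha([m,n])}\big)-d(o,x_m).
\end{equation}

\section{Convergence theorems}\label{sec:main}

\subsection{Preparatory lemmas}\label{sub:prep}

Throughout this subsection, $X$ is a complete and {\it separable} CAT(0) space and $u\in X$. We put $p:=P_Fu$, fix $R\geq\max(1,d(u,p))$, and let $B$ be the closed ball of radius $R$ around $p$. An {\it orbit} on $I=[m,n]$ is a sequence $y_k=T_ky_{k-1}$, $k\in I$, with $y_{m-1}\in B$. It stays in $B$.

Let $\cH$ be the closure of $\{d(y,\cdot)\mid y\in B\}$ for pointwise convergence. It is compact and metrizable, and convergence in $\cH$ is uniform on compact sets. Each $h\in\cH$ is $1$-Lipschitz and $h^2$ is strongly convex. Write $\mu(h)\in[0,R]$ for the minimum of $h$ and $c(h)$ for its minimizer. The function $\mu$ is Borel, being a countable infimum. So is $c$: by \eqref{var}, $c(h)$ is the limit as $l\to\infty$ of the first term $x$ of a fixed dense sequence for which $h(x)<\mu(h)+1/l$.

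\begin{lemma}\label{demi}
If $(y_j)\subseteq B$ and $d(y_j,T_0y_j)\to0$, then $\liminf d(u,y_j)\geq d(u,p)$.
\end{lemma}

\begin{proof}
Any cluster point $h$ of $(d(y_j,\cdot))$ satisfies $h\circ T_0\leq h$, so $c(h)\in F$. By \eqref{var}, $h(u)\geq d(u,c(h))\geq d(u,p)$.
\end{proof}

In the next four lemmas we are in setting (N), or in setting (P) with $\inf\gamma_n=0$. The first is an adaptation of Kobayashi's generation argument \cite{Kob75}; compare \cite{ChaKohKum19}.

\begin{lemma}\label{semi}
There are nonexpansive mappings $S_t:X\to X$, $t\in\TT$, such that $S_{s+t}=S_sS_t$, each $t\mapsto S_tx$ is continuous, and the common fixed point set of the $S_t$ is $F$. Moreover, for each compact $C\subseteq X$ there is a nondecreasing function $\omega_C$, tending to $0$ at $0$, such that for every orbit on an interval $I$, all $j\leq k$ in $I$ and all $x\in C$,
\begin{equation}\label{track}
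d(y_k,S_{t_k-t_j}x)\leq d(y_j,x)+\omega_C(\sigma_{j+1}+\dots+\sigma_k).
\end{equation}
\end{lemma}

\begin{proof}
In setting (N) take $S_t:=T^t$. In setting (P), put $|x|:=\sup_nd(x,T_nx)/\gamma_n$ and $\cD:=\{x\mid|x|<\infty\}$. By \eqref{p2c}, $\cD$ contains the range of each $T_n$. For a word $U=T_{n_k}\cdots T_{n_1}$, put $t(U):=\sum_j\gamma_{n_j}$ and $\sigma(U):=\sum_j\gamma_{n_j}^2$. We claim that, for $x\in\cD$,
\begin{equation}\label{kob}
d^2(Ux,Vx)\leq|x|^2\big((t(U)-t(V))^2+\sigma(U)+\sigma(V)\big).
\end{equation}
If one word is empty, this follows from $d(Ux,x)\leq|x|t(U)$. By \eqref{p2},
$$\Big(\frac1{\gamma_n}+\frac1{\gamma_m}\Big)d^2(T_nUx,T_mVx)\leq\frac1{\gamma_n}d^2(Ux,T_mVx)+\frac1{\gamma_m}d^2(T_nUx,Vx),$$
and the right-hand side of \eqref{kob} satisfies this recursion with equality. The claim follows by induction.

Consequently $S_tx:=\lim Ux$, as $t(U)\to t$ and $\sigma(U)\to0$, exists for $x\in\cD$ and hence for $x\in\overline\cD$. These mappings of $\overline\cD$ are nonexpansive, and concatenating words gives the semigroup law. For $x\in\overline\cD$ and $x'\in\cD$ we have
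\begin{equation}\label{approx}
d(Ux,S_tx)\leq2d(x,x')+|x'|\sqrt{(t(U)-t)^2+\sigma(U)},
\end{equation}
which also gives continuity in $t$.

The set $\overline\cD$ is convex. Indeed, if $w$ is the midpoint of $x$, $x'\in\cD$, then $d(T_nw,x)\leq d(w,x)+\gamma_n|x|$, and likewise for $x'$, so \eqref{cat} gives $T_nw\to w$ as $\gamma_n\to0$. Extend each $S_t$ to $X$ by precomposing it with $P:=P_{\overline\cD}$. Since $y_j\in\cD$, we have $d(y_j,Px)\leq d(y_j,x)$. Thus \eqref{approx} gives \eqref{track} with
$$\omega_C(\sigma):=\sup_{x\in C}\inf_{x'\in\cD}\big(2d(Px,x')+|x'|\sqrt\sigma\big).$$

Points of $F$ are clearly fixed. Conversely, let $q$ be fixed by all $S_t$, so that $q\in\overline\cD$. Put $z:=T_0q$ and $q_j:=T_m^jq$ for $j\leq\lceil1/\gamma_m\rceil$. By \eqref{approx}, $\max_jd(q_j,q)\to0$ as $\gamma_m\to0$. By \eqref{p2},
$$d^2(z,q_j)-d^2(z,q_{j-1})\leq\frac{\gamma_m}{\gamma_0}\big(d^2(q,q_j)-d^2(q,z)-d^2(z,q_j)\big).$$
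Summing over $j$ and letting $\gamma_m\to0$, we get $0\leq-2d^2(q,z)$. So $q\in F$.
\end{proof}

Call a nonempty compact set $Q$ {\it reversible} if $S_tQ=Q$ for all $t\in\TT$. The set $\{p\}$ is reversible, and so are finite unions of reversible sets. Let $K$ be the union of all reversible sets.

\begin{lemma}\label{ap}
Let $Q$ be reversible and $\eps>0$. There are finitely many $\theta_j\in\Theta$ and continuous $f_j:Q\to\CC$ such that, for all $q\in Q$ and $t\in\TT$,
$$d^2(u,S_tq)\geq d^2(u,p)-\eps+\operatorname{Re}\sum_jf_j(q)e^{\ii\theta_jt}.$$
\end{lemma}

\begin{proof}
A nonexpansive surjection of a compact metric space onto itself is an isometry. Hence the closure $G$ of the group generated by the $S_t|_Q$ is a compact abelian group of isometries of $Q$. By the Peter--Weyl theorem, $d^2(u,\cdot)$ is within $\eps/2$ on $Q$ of a finite sum $f_0+\sum_{j\geq1}f_j$ of continuous functions, where $f_0$ is $G$-invariant and $f_j\circ g=\chi_j(g)f_j$ for non-trivial characters $\chi_j$. We have $\chi_j(S_t)=e^{\ii\theta_jt}$ with $\theta_j\in\Theta$.

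Put $H(x):=\int_Gd^2(x,gq)\,dg$. Averaging over $G$ gives $|f_0(q)-H(u)|\leq\eps/2$. The function $H$ is strongly convex, and $H(S_tx)=\int_Gd^2(S_tx,S_tgq)\,dg\leq H(x)$. Its minimizer therefore lies in $F$, and \eqref{var} gives $H(u)\geq d^2(u,p)$.
\end{proof}

\begin{lemma}\label{meas}
Let $\PP$ be a Borel probability measure on $\cH^2$ with equal marginals, such that $h'\circ S_1\leq h$ for almost all $(h,h')$. Then, almost surely, $\mu(h)=\mu(h')$ and $c(h)\in K$.
\end{lemma}

\begin{proof}
We have $\mu(h')\leq h'(S_1c(h))\leq\mu(h)$. The two ends have the same distribution, so equality holds almost surely, and then $c(h')=S_1c(h)$. Thus the distribution $\nu$ of $c(h)$ is $S_1$-invariant.

Let $q$ be in the support of $\nu$ and $\eps>0$. By invariance and nonexpansiveness, the $\eps$-ball around each $S_nq$, $n\geq1$, has at least the measure of the $\eps$-ball around $q$, which is positive. Only boundedly many of these balls can be pairwise disjoint, so $\{S_nq\mid n\in\N\}$ is relatively compact. Its set $Z$ of cluster points is compact and satisfies $S_1Z=Z$. By Poincar\'e recurrence, $q\in Z$ for $\nu$-almost every $q$. Finally, $Z$ is contained in $\bigcup_{t\in\TT,\,t\leq1}S_tZ$, which is reversible because $S_{t+1}Z=S_tZ$.
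\end{proof}

The following is the Koopman--von Neumann lemma announced in the Introduction.

\begin{lemma}\label{kvn}
Assume that the weights are diffuse. Let $C\subseteq X$ be nonempty and compact, and let $\eps>0$. There is a reversible set $Q$ such that, for every orbit on a sufficiently late window $I$,
$$\alpha(\{k\in I\mid d(y_k,Q)>d(y_k,C)+\eps\})\leq\eps .$$
\end{lemma}

\begin{proof}
Choose reversible sets $Q_1\subseteq Q_2\subseteq\cdots$ whose union is dense in $K$, and suppose that the conclusion fails for each of them. We obtain windows $I_j\to\infty$ and orbits $(y^j_k)$ on them such that
$$W_j:=\{k\in I_j\mid d(y^j_k,Q_j)>d(y^j_k,C)+\eps\}$$
satisfies $\alpha(W_j)>\eps$. Put $E_j:=\{\lfloor t_k\rfloor\mid k\in W_j\}$. As $t_n\to\infty$, we may arrange that $\min E_1\geq1$ and $\min E_j>j\max E_{j-1}$.

By diffuseness, $E:=\bigcup_jE_j$ does not have Banach density zero. So there are $\delta>0$ and arbitrarily long intervals $J$ with $|E\cap J|\geq2\delta|J|$. Let $j$ be the largest index such that $E_j$ meets $J$; it tends to infinity with $|J|$. If $J$ also meets an earlier set, then $|J|\geq(j-1)\max E_{j-1}$, so the earlier sets contribute at most $|J|/(j-1)$ points. Hence, for $j$ in an infinite set, there are intervals $J_j$ with endpoints in $E_j$ such that
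$$|J_j|\to\infty,\qquad|E_j\cap J_j|\geq\delta|J_j| .$$

Let $k(l)$ be the largest $k$ with $t_k\leq l$. If $\min J_j<l<\max J_j-1$, then $k(l)$ and $k(l+1)+1$ lie in $I_j$. For such $l$ put
$$h_l:=d(y^j_{k(l)},\cdot),\qquad h'_l:=d(y^j_{k(l+1)},\cdot),\qquad s_l:=\sum_{k(l)<k\leq k(l+1)+1}\sigma_k .$$
Since $\gamma_k\leq1$ on a window, each $k$ occurs in at most two of these sums, so $\sum_ls_l\leq2$. Let $L_j$ be the set of such $l$ with $s_l\leq|J_j|^{-1/2}$. Then $|L_j|/|J_j|\to1$.

Below, $o(1)$ refers to $j\to\infty$ and is uniform in $l\in L_j$. We have $|t_{k(l+1)}-t_{k(l)}-1|\leq\sqrt{s_l}$. So, for each fixed $x\in X$, \eqref{track} gives
\begin{equation}\label{k1}
h'_l(S_1x)\leq h_l(x)+o(1).
\end{equation}
If moreover $l\in E_j$, pick $k\in W_j$ with $\lfloor t_k\rfloor=l$. Then $k(l)\leq k\leq k(l+1)$ and $t_{k(l+1)}-t_k\leq1$. Let $C'$ be the compact set $\bigcup_{t\in\TT,\,t\leq1}S_tC$. For each fixed $q\in\bigcup_iQ_i$, two applications of \eqref{track} give
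\begin{equation}\label{k2}
h_l(q)+o(1)\geq d(y^j_k,Q_j)>d(y^j_k,C)+\eps\geq\min_{C'}h'_l+\eps-o(1).
\end{equation}

Let $\PP_j$ be the measure on $\cH^2$ which puts mass $1/|L_j|$ at $(h_l,h'_l)$ for each $l\in L_j$. Let $\PP'_j$ be the part of it coming from $l\in L_j\cap E_j$. Along a subsequence, these measures converge weakly to measures $\PP$ and $\PP'$, where $\PP'\leq\PP$ and $\PP'$ has mass at least $\delta$. The marginals of $\PP$ agree, because $h'_l=h_{l+1}$ and $|L_j|/|J_j|\to1$. Applying \eqref{k1} to a countable dense set of points $x$ shows that $\PP$ satisfies the hypotheses of Lemma~\ref{meas}. In the same way, \eqref{k2} shows that, $\PP'$-almost everywhere, $h(q)\geq\mu(h')+\eps$ for all $q\in K$. By Lemma~\ref{meas} we may take $q=c(h)$, and we obtain $\mu(h)\geq\mu(h')+\eps=\mu(h)+\eps$, a contradiction.
\end{proof}

We return to the general settings (N) and (P). The next result says that, on average, no orbit is closer to the anchor than $p$ is.

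\begin{proposition}\label{mean}
Assume that the weights are diffuse and non-resonant. Then, as $I\to\infty$ through intervals with $\alpha(I)\leq1$, and uniformly over all orbits on $I$,
\begin{equation}\label{goal}
\sum_{k\in I}\alpha_k\big(d^2(u,y_k)-d^2(u,p)\big)\geq-o(1).
\end{equation}
\end{proposition}

\begin{proof}
We first treat windows. In setting (P) with $\inf\gamma_n>0$ we have $\alpha(I)\to0$ and there is nothing to prove. So we may use the preceding lemmas.

Fix $\tau\in(0,1)$ and put $\eps:=\tau^2$, $M:=\lceil R/\eps\rceil$ and $Q_0:=\{p\}$. Given $Q_i$, put
$$C_i:=\{\tau u+(1-\tau)q\mid q\in Q_i\},$$
and let $Q_{i+1}\supseteq Q_i$ be a reversible set given by Lemma~\ref{kvn} for $C_i$ and $\eps$. Consider an orbit on a late window $I$. By telescoping, there is an $i<M$ with $\sum_{k\in I}\alpha_k(d(y_k,Q_i)-d(y_k,Q_{i+1}))\leq\eps$. By the choice of $Q_{i+1}$,
\begin{equation}\label{incr}
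\sum_{k\in I}\alpha_k\big(d(y_k,Q_i)-d(y_k,C_i)\big)^+\leq\eps+\eps+R\eps\leq3R\eps .
\end{equation}

Choose $\sigma_*>0$ with $\omega_{Q_M}(\sigma_*)\leq\eps$. Cut $I$ greedily into at most $1+1/\sigma_*$ intervals $[a,a']$ with $\sigma_{a+1}+\dots+\sigma_{a'}\leq\sigma_*$. Cut each of them further, starting a new piece whenever $d(y_k,Q_i)$ falls more than $\eps$ below its value at the start of the current piece. The number of pieces is at most $(1+1/\sigma_*)(1+R/\eps)$, whatever the window and the orbit.

On a piece starting at $a$, let $q$ be a point of $Q_i$ nearest to $y_a$, and put $q_k:=S_{t_k-t_a}q\in Q_i$. By \eqref{track},
$$d(y_k,q_k)\leq d(y_k,Q_i)+2\eps\leq3R .$$
Apply Lemma~\ref{ap} to $Q_M$, and non-resonance to each piece. Since the number of pieces is bounded, we get
\begin{equation}\label{aps}
\sum_{k\in I}\alpha_kd^2(u,q_k)\geq\alpha(I)d^2(u,p)-\eps-o(1).
\end{equation}

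Now put $w_k:=\tau u+(1-\tau)q_k\in C_i$. By \eqref{cat} for $d^2(y_k,\cdot)$,
\begin{align*}
d^2(u,y_k)&\geq(1-\tau)d^2(u,q_k)-\frac1\tau\big(d^2(y_k,q_k)-d^2(y_k,w_k)\big)\\
&\geq(1-\tau)d^2(u,q_k)-\frac{6R}\tau\Big(2\eps+\big(d(y_k,Q_i)-d(y_k,C_i)\big)^+\Big).
\end{align*}
By \eqref{incr} and \eqref{aps}, the left-hand side of \eqref{goal} is at least
$$-\tau R^2-\eps-30R^2\eps/\tau-o(1)\geq-32R^2\tau-o(1).$$
As $\tau$ is arbitrary, \eqref{goal} holds for windows. This settles setting (N).

In setting (P), let $I=[m,n]$ satisfy only $\alpha(I)\leq1$. By \eqref{p2c}, the numbers $v_k:=d(y_{k-1},y_k)/\gamma_k$ are nonincreasing and $\sum_{k\in I}\sigma_kv_k^2\leq R^2$. By \eqref{p2c} again,
$$d(y_k,T_0y_k)\leq\gamma_0v_k\leq\gamma_0R\,\sigma([m,k])^{-1/2}.$$
Given $\eps>0$, Lemma~\ref{demi} therefore provides an integer $M'$, independent of $I$ and of the orbit, such that $d^2(u,y_k)\geq d^2(u,p)-\eps$ whenever $\sigma([m,k])>M'$. The other indices split into at most $M'+1$ windows and $M'$ single indices. Since $\alpha_k\to0$, they contribute at least $-o(1)$.
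\end{proof}

\subsection{Main results}

For $\theta\in\Theta$, define the {\it test family} on the plane $\CC$ by $T_nz:=\zeta_nz$, where $\zeta_n:=e^{-\ii\theta}$ in setting (N) and $\zeta_n:=(1+\ii\theta\gamma_n)^{-1}$ in setting (P). In the second case these are the resolvents of the monotone operator $z\mapsto\ii\theta z$. In both cases $F=\{0\}$.

\begin{theorem}\label{main}
Fix setting (N), or setting (P) with any $(\gamma_n)\subseteq(0,\infty)$. Let $(\alpha_n)\subseteq[0,1]$ satisfy \eqref{halp} and be diffuse. The following are equivalent:
\begin{enumerate}[(i)]
\item for every complete CAT(0) space, every family $(T_n)$ of the given kind with $F\neq\emptyset$, and all $u$, $x_0$, the sequence \eqref{alg} converges strongly to $P_Fu$;
\item for every test family, the sequence \eqref{alg} with $u=x_0=1$ converges to $0$;
\item the weights are non-resonant.
\end{enumerate}
\end{theorem}

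\begin{proof}
Clearly (i) implies (ii). Assume (ii) and put $w_0:=1$, $w_{n+1}:=e^{\ii\theta t_n}x_{n+1}$. Then $w_n\to0$ and
$$w_{n+1}=\alpha_ne^{\ii\theta t_n}+(1-\alpha_n)\zeta_ne^{\ii\theta\gamma_n}w_n,\qquad|\zeta_ne^{\ii\theta\gamma_n}-1|\leq\theta^2\sigma_n .$$
Summing over a window $I$ gives $|\sum_{k\in I}\alpha_ke^{\ii\theta t_k}|\leq(3+\theta^2)\sup_{k\geq\min I}|w_k|$, and (iii) follows. Diffuseness has not been used so far.

Assume (iii) and put $p:=P_Fu$. The smallest set which contains $u$, $x_0$, $p$ and is closed under midpoints and under the $T_n$ is countable. Replacing $X$ by its closure, we may assume that $X$ is separable. Take $R:=\max(1,d(u,p),d(x_0,p))$, so that $(x_n)\subseteq B$. By \eqref{cat},
\begin{equation}\label{reg}
d^2(x_{n+1},p)\leq(1-\alpha_n)d^2(x_n,p)+\alpha_n\beta_n,\qquad\beta_n:=d^2(u,p)-(1-\alpha_n)d^2(u,T_nx_n).
\end{equation}

Let $I=[m,n]$ satisfy $\alpha(I)\leq2\eta\leq1$, and let $(y_k)$ be the orbit with $y_{m-1}=x_m$. Since $d(x_{k+1},T_kx_k)\leq2R\alpha_k$, nonexpansiveness gives $d(T_kx_k,y_k)\leq4R\eta$ on $I$. Hence $|d^2(u,T_kx_k)-d^2(u,y_k)|\leq16R^2\eta$. By Proposition~\ref{mean},
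$$\sum_{k\in I}\alpha_k\beta_k\leq o(1)+32R^2\eta^2+4R^2\sum_{k\in I}\alpha_k^2\leq o(1)+48R^2\eta^2 .$$
Lemma~\ref{real} now gives $x_n\to p$.
\end{proof}

As in \cite{Sip21}, the Tikhonov-type algorithm is obtained by a change of variables.

\begin{corollary}
Let $(\beta_n)\subseteq[0,1]$ be such that the weights $\alpha_n:=\beta_{n+1}$ satisfy \eqref{halp} and are diffuse and non-resonant. In either setting, in a complete CAT(0) space and with $F\neq\emptyset$, every sequence satisfying $z_{n+1}=T_n(\beta_nu+(1-\beta_n)z_n)$ converges strongly to $P_Fu$.
\end{corollary}

\begin{proof}
The points $x_n:=\beta_nu+(1-\beta_n)z_n$ satisfy \eqref{alg}, and $d(z_{n+1},P_Fu)\leq d(x_n,P_Fu)$.
\end{proof}

Say that the parameters are {\it stably convergent} in $X$ if the conclusion of Theorem~\ref{main}(i) holds in $X$ even when $u$ is replaced in \eqref{alg} by any bounded sequence $(u_n)$ for which $\{\lfloor t_n\rfloor\mid u_n\neq u\}$ has Banach density zero.

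\begin{corollary}\label{stable}
In either setting, for arbitrary weights satisfying \eqref{halp}, the following are equivalent:
\begin{enumerate}[(i)]
\item the parameters are stably convergent in every complete CAT(0) space;
\item they are stably convergent in the Euclidean plane;
\item the weights are non-resonant and, for every $E$ of Banach density zero, \eqref{D} holds as $I\to\infty$ through all intervals with $\alpha(I)\leq1$.
\end{enumerate}
\end{corollary}

\begin{proof}
Clearly (i) implies (ii). Assume (ii). Non-resonance follows as before. Take each $T_n$ to be the identity, $u:=0$ and $u_n:=1_E(\lfloor t_n\rfloor)$. Then $x_n\to0$, and for $I=[m,n]$ with $\alpha(I)\leq1$,
$$\sum_{k\in I}\alpha_ku_k=x_{n+1}-x_m+\sum_{k\in I}\alpha_kx_k\to0.$$
Now assume (iii). The exact sequence $(x_n)$ converges to $P_Fu$ by Theorem~\ref{main}. The perturbed sequence $(x'_n)$ satisfies $d(x_{n+1},x'_{n+1})\leq(1-\alpha_n)d(x_n,x'_n)+\alpha_nd(u,u_n)$, so $d(x_n,x'_n)\to0$ by Lemma~\ref{real}.
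\end{proof}

\subsection{Concrete examples}

\begin{proposition}\label{mono}
Let $(\eps_n)$ be positive and nonincreasing with limit $0$. If $c\eps_n\gamma_n\leq\alpha_n\leq\eps_n\gamma_n$ for some $c>0$ and all $n$, then the weights are diffuse. If $\alpha_n=\eps_n\gamma_n$, they are also non-resonant.
\end{proposition}

\begin{proof}
Let $E$ have Banach density zero and let $\delta\in(0,1)$. There is an $L$ with $|E\cap J|\leq\delta|J|+L$ for all intervals $J$. On a window $I'$, $\lfloor t_k\rfloor$ ranges within an interval of at most $\gamma(I')+2$ integers, and the indices giving any one value have total $\gamma$-mass at most $2$. So
$$\gamma(\{k\in I'\mid\lfloor t_k\rfloor\in E\})\leq2\delta\gamma(I')+2L+4 .$$
Moreover, for $\theta\in\Theta$, the sums $\sum_{k\in I'}\gamma_ke^{\ii\theta t_k}$ are bounded independently of $I'$. In setting (N) they are geometric sums, and in setting (P) they are within $|\theta|\sigma(I')$ of an integral of $e^{\ii\theta t}$ over an interval.

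On a window $I$, the sequence $(\eps_k)$ is a nonnegative combination of indicators of initial segments $I'$, with coefficients adding up to $\eps_{\min I}$. Hence the quantity in \eqref{D} is at most $2\delta/c+o(1)$, and $\sum_{k\in I}\eps_k\gamma_ke^{\ii\theta t_k}=O(\eps_{\min I})$.
\end{proof}

In setting (N), the two sequences
$$\alpha_n=\frac{2+\cos(n^2)}{3(n+1)}\qquad\text{and}\qquad\alpha_n=\frac{2+\cos n}{3(n+1)}$$
are diffuse, and neither satisfies the condition of Wittmann or that of Xu. By Weyl's equidistribution theorem and partial summation, the first is non-resonant, so it gives convergence in every complete CAT(0) space. The second resonates at $\theta=1$.

In setting (P), let $0<a<1$ and take
$$\gamma_n=(n+1)^{-a},\qquad\alpha_n=\frac{2+\cos t_n}{3(n+1)}.$$
These weights are diffuse, and Theorem~\ref{main}(i) holds exactly when $a<1/2$. Indeed, for $a<1/2$ we have $\alpha_n/\sigma_n\to0$, so $\alpha(I)\to0$ along windows. For $a\geq1/2$, the intervals $[n,2n]$ are windows. Writing $(2+\cos t)e^{\ii t}=\frac12+2e^{\ii t}+\frac12e^{2\ii t}$ and applying Proposition~\ref{mono} to the weights $1/(n+1)$, we get $\sum_{k=n}^{2n}\alpha_ke^{\ii t_k}\to\frac16\log2$.

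The last example shows that some hypothesis like diffuseness is needed.

\begin{proposition}\label{counter}
In setting (N) there are non-resonant weights satisfying \eqref{halp}, and an isometry with a fixed point of a complete CAT(0) space, for which \eqref{alg} diverges for some anchor.
\end{proposition}

\begin{proof}
We construct finite sets $D_j\subseteq\N$, each to the right of the previous one, with $|D_j|\geq j$ and with the following properties:
\begin{enumerate}[(a)]
\item each nonzero integer has at most one representation $k-k'$ with $(k,k')\in\bigcup_j(D_j\times D_j)$;
\item $|\sum_{k\in D_j\cap J}e^{\ii\theta k}|\leq|D_j|/j$ for all intervals $J$ and all $\theta\in[1/j,2\pi-1/j]$.
\end{enumerate}
To get $D_j$, choose one point uniformly and independently from each of the next $M$ blocks of $M^5$ consecutive integers. Each non-trivial linear equation in these points holds with probability at most $M^{-5}$, so (a) fails with probability $O(1/M)$. Each term in (b) has expectation $O(jM^{-5})$. Hoeffding's inequality for the partial sums, together with a net of $M^8$ frequencies, shows that (b) also fails with probability $o(1)$. So any large $M$ will do.

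Put $\alpha_k:=1/|D_j|$ on $D_j$, and $\alpha_k:=0$ elsewhere. A window meets at most two of the $D_j$, so (b) gives non-resonance.

Let $Y$ be the graph with vertices $u_l$ and $v_{j,m}$, for $l$, $m\in\Z$ and $j\geq1$, in which $u_l$ is joined to $v_{j,m}$ when $m-l-1\in D_j$. It is bipartite, and by (a) it has no $4$-cycles. Give the edges length $\pi/3$, let $X$ be the cone over $Y$, and let $T$ add $1$ to the indices $l$ and $m$. Then $F=\{o\}$. Take $u:=u_0$. If $(x_n)$ converged, its limit would be a fixed point, hence $o$. But \eqref{cone}, with $y=v_{j,0}$ and $c=1/2$, gives
$$d(o,x_{\max D_j+1})+d(o,x_{\min D_j})\geq(1-e^{-1})/2\quad\text{for all }j.\qedhere$$
\end{proof}

\section{Quantitative results}\label{sec:quant}

\subsection{Preparatory lemmas}

In this section we work in setting (N), in any complete CAT(0) space. Let $p\in F$ and $b>0$ satisfy $d(u,p)\leq b/2$ and $d(x_0,p)\leq b/2$. All the sequences considered stay in the ball of radius $b/2$ around $p$.

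\begin{notation}\label{not}
For a finitely supported $w:\Z\to\R$, put $\|w\|_*:=\sup_{\theta\in\R}|\sum_kw_ke^{\ii\theta k}|$. For an interval $I$ with $\alpha(I)>0$, put
$$A:=\alpha(I),\quad s:=\frac{|I|}{A^2}\sum_{k\in I}\alpha_k^2,\quad\rho:=\sup_{\theta\in\R}\Big|(1-e^{\ii\theta})\sum_{k\in I}\alpha_ke^{\ii\theta k}\Big|,\quad\kappa:=\frac{\log(1/\rho)}{\log(16s)}.$$
\end{notation}

The number $s\geq1$ measures sparsity: it equals $1/\delta$ if the weights are spread evenly over a proportion $\delta$ of $I$.

\begin{lemma}\label{four}
Let $a_1,\dots,a_l$ be independent, with a common distribution $\pi$ on $[0,N-1]$. Let $\phi:\Z^l\to[-1,1]$, and let $w$ be supported in $[-1,N]$. Then
$$\Big|\sum_kw_k\,\EE\,\phi(k-a_1,\dots,k-a_l)\Big|\leq\Big(3N\sum_k\pi_k^2\Big)^{l/2}\|w\|_* .$$
\end{lemma}

\begin{proof}
The sum equals $\sum_{h\in[-N,N]^l}\phi(h)\sum_kw_k\prod_{i}\pi_{k-h_i}$. Put $r(n):=\sum_k\pi_k\pi_{k+n}$. By the Cauchy--Schwarz inequality, the square of the sum is at most
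$$(3N)^l\sum_{k,k'}w_kw_{k'}r(k-k')^l .$$
The function $r^l$ is positive definite, so it is the Fourier transform of a positive measure on the circle of mass $r(0)^l$. The double sum is therefore at most $r(0)^l\|w\|_*^2$.
\end{proof}

\begin{lemma}\label{samp}
Suppose that the weights lie in $[0,1/2]$ and vanish outside $I=[0,N-1]$, that $A\geq1$, and that $x_k=p$ for all integers $k\leq0$. For each $\eta\in(0,1)$ there are reals $g_k$ such that
$$|d^2(u,Tx_k)-g_k|\leq3b^2\sqrt\eta,\qquad\Big|\sum_kw_kg_k\Big|\leq b^2(16s)^{2A/\eta}\|w\|_*$$
for all $k$ and all $w$ supported in $[-1,N]$.
\end{lemma}

\begin{proof}
Put $\lambda_k:=-\eta^{-1}\log(1-\alpha_k)$, $\Lambda:=\sum_k\lambda_k$ and $\pi_k:=\lambda_k/\Lambda$. Then $A/\eta\leq\Lambda\leq2A/\eta$ and $\pi_k\leq2\alpha_k/A$. Draw a Poisson number $L$, of mean $\Lambda$, of independent points $a_1,\dots,a_L$ with distribution $\pi$. Let $\xi_k$ be the number of them equal to $k$. The $\xi_k$ are independent Poisson variables of means $\lambda_k$. The random weights $\alpha'_k:=1-(1-\eta)^{\xi_k}$ thus satisfy
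$$\EE\alpha'_k=\alpha_k,\qquad\Var\alpha'_k=(1-\alpha_k)^2\big((1-\alpha_k)^{-\eta}-1\big)\leq\eta\alpha_k ,$$
where the last step is Bernoulli's inequality.

Let $(x'_k)$ be the iteration with these weights and with $x'_k=p$ for $k\leq0$. Put $e_k:=\EE d^2(x_k,x'_k)$ and $c'_k:=d^2(u,Tx'_k)$. Since $\alpha'_k$ is independent of $x'_k$, \eqref{two} gives
$$e_{k+1}\leq(1-\alpha_k)^2e_k+\Var(\alpha'_k)\,\EE c'_k\leq(1-\alpha_k)e_k+\alpha_k\eta b^2 .$$
So $e_k\leq\eta b^2$, and hence $\EE|d^2(u,Tx_k)-c'_k|\leq2b^2\sqrt\eta$. By Chebyshev's inequality, $\PP(L>2\Lambda)\leq1/\Lambda\leq\eta$. Therefore $g_k:=\EE(c'_k1_{L\leq2\Lambda})$ satisfies the first estimate.

The sequence $(x'_k)$ rests at $p$ until the first sampled time, and the rule which generates it commutes with translations of time. Hence, given $L=l$, we have $c'_k=\phi_l(k-a_1,\dots,k-a_l)$ for a function $\phi_l:\Z^l\to[0,b^2]$ which does not depend on $k$. The second estimate follows from Lemma~\ref{four}, since $3N\sum_k\pi_k^2\leq12s$ and only values $l\leq4A/\eta$ occur.
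\end{proof}

\subsection{Main results}

\begin{theorem}\label{quant}
Let $I=[m,n]$ be an interval on which $\alpha_k\leq1/2$, and suppose that $A\geq1$ and $\rho<1$. Then
$$d(x_{n+1},Tx_{n+1})\leq2e^{-A}d(x_m,p)+6bA\kappa^{-1/4}.$$
\end{theorem}

\begin{proof}
If $\kappa\leq4A$, the right-hand side exceeds $b$. So assume that $\eta:=4A/\kappa<1$. Replacing $x_m$ by $p$ moves $x_{n+1}$ by at most $e^{-A}d(x_m,p)$, which accounts for the first term. After reindexing, and setting the weights outside $I$ to zero, we are in the situation of Lemma~\ref{samp}.

Put $\Delta_k:=d^2(x_k,x_{k+1})$, $c_k:=d^2(u,Tx_k)$ and $w_k:=\alpha_k-\alpha_{k+1}$. Then $\Delta_{-1}=0$, $\Delta_N=d^2(x_N,Tx_N)$, $\sum_k|w_k|\leq2A$ and $|w_k|\leq\|w\|_*=\rho$. By \eqref{two},
$$\Delta_{k+1}\leq\Delta_k+w_k(c_{k+1}-c_k)+w_k(\alpha_kc_k-\alpha_{k+1}c_{k+1}).$$
Sum over $k\in[-1,N-1]$, and apply Lemma~\ref{samp} to $w$ and to its shift. This gives
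$$\Delta_N\leq b^2\big(12A\sqrt\eta+2\rho(16s)^{2A/\eta}+2A\rho\big)\leq b^2\big(12A\sqrt\eta+4\rho(16s)^{\kappa/2}\big).$$
Since $\rho(16s)^{\kappa/2}=(16s)^{-\kappa/2}\leq\kappa^{-1/2}$, we conclude that $\Delta_N\leq28b^2A^2\kappa^{-1/2}$.
\end{proof}

The theorem allows the anchor to be used only at a vanishing proportion of the steps.

\begin{corollary}
Let $1/(k+1)\leq\delta_k\leq1$ with $\delta_k=k^{-o(1)}$. Independently for each $k$, put $\alpha_k:=1/((k+1)\delta_k)$ with probability $\delta_k$, and $\alpha_k:=0$ otherwise. Almost surely, the resulting weights make Halpern's iteration converge strongly to $P_Fu$ for all complete CAT(0) spaces, all nonexpansive $T$ with $F\neq\emptyset$, and all $u$, $x_0$.
\end{corollary}

\begin{proof}
Fix an integer $M\geq3$ and let $I:=[\lceil n/M\rceil,n]$. On $I$ we have $\alpha_k\leq n^{-1+o(1)}$. Hoeffding's inequality, a net of $n^3$ frequencies and the Borel--Cantelli lemma give, almost surely,
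$$\sup_\theta\Big|\sum_{k\in I}\Big(\alpha_k-\frac1{k+1}\Big)e^{\ii\theta k}\Big|=O(n^{-1/3}).$$
Fix weights for which this holds for every $M$. Then \eqref{halp} holds, $A\to\log M$, $s=n^{o(1)}$ and $\rho=O(n^{-1/3})$. So $\kappa\to\infty$, and Theorem~\ref{quant} gives $\limsup d(x_n,Tx_n)\leq b/M$. Hence $d(x_n,Tx_n)\to0$. After passing to a separable subspace as before, Lemma~\ref{demi} shows that $\limsup\beta_n\leq0$ in \eqref{reg}, and Lemma~\ref{real} applies.
\end{proof}

Finally, we show that the residual in a CAT(0) space can be far larger than it is for rotations.

\begin{theorem}\label{lower}
There is an $r_0$ with the following property. For each integer $r\geq r_0$ and each prime power $q$, there are weights on $I=[0,N-1]$, where $N=(q^r-1)/(q-1)$, with $A=1$, $q\leq s\leq q+1$ and $\rho\leq q^{-r/4}$, such that:
\begin{enumerate}[(i)]
\item for every unitary operator $T$ on a Hilbert space, if $x_0=0$ and $\|u\|=1$, then $\|x_N-Tx_N\|\leq q^{-r/4}$;
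\item for some isometry $T$ of a complete CAT(0) space, some fixed point $x_0$ and some $u$ with $d(u,x_0)=1$, we have $d(x_N,Tx_N)\geq1/(2r^2)$.
\end{enumerate}
\end{theorem}

\begin{proof}
We use Singer's difference sets \cite{Sin38}. Let $Y$ be the spherical building whose vertices are the proper nonzero $\mathbb F_q$-subspaces of $\mathbb F_{q^r}$, and let $X$ be the cone over $Y$. Multiplication by a generator $g$ of $\mathbb F_{q^r}^\times$ induces an isometry $T$ of order $N$, which permutes the $N$ lines cyclically, and likewise the $N$ hyperplanes. Fix a line $u$ and a hyperplane $y$, and put
$$D:=\{k\in I\mid u\subseteq T^{k+1}y\},\qquad\alpha_k:=1_D(k)/|D| .$$
Then $|D|=(q^{r-1}-1)/(q-1)$, so $s=N/|D|\in[q,q+1]$.

Two distinct lines lie in $|D|-q^{r-2}$ common hyperplanes. This is therefore the size of the intersection of $D$ with each of its non-trivial translates modulo $N$. It follows that $|\sum_{k\in D}e^{2\pi\ii jk/N}|^2=q^{r-2}$ for $0<j<N$. So the non-trivial discrete Fourier coefficients of $(\alpha_k)$ have modulus at most $q^{1-r/2}$. By Fourier inversion and the usual bound for geometric sums, uniformly in $\theta$ and in the subinterval $J\subseteq I$,
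$$\sum_{k\in J}\Big(\alpha_k-\frac1N\Big)e^{\ii\theta k}=O(q^{1-r/2}\log N).$$
For $r$ larger than an absolute constant, we deduce that $|(1-e^{\ii\theta})\sum_{k\in J}\alpha_ke^{\ii\theta k}|\leq q^{-r/4}$. In particular, $\rho\leq q^{-r/4}$.

For a unitary operator, $x_N=\sum_k\Pi_k\alpha_kT^{N-1-k}u$ with $\Pi_k:=\prod_{k<j<N}(1-\alpha_j)$. The sequence $(\Pi_k)$ is a convex combination of indicators of final segments of $I$, so (i) follows from the spectral theorem.

For (ii), take $x_0:=o$. The cone over an apartment is the Euclidean space $\{z\in\R^r\mid\sum_iz_i=0\}$. In it, lines point in the directions $e_i-\frac1r(1,\dots,1)$, and the hyperplane omitting the $i$-th line points in the opposite direction. Thus a line and a hyperplane containing it make an angle of cosine $1/(r-1)$, and the $r$ hyperplane vectors of an apartment add up to zero. As $T^N$ is the identity, \eqref{cone} gives
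$$\ell_y(x_N)\geq\frac{1-e^{-1}}{r-1}\geq\frac1{2r}.$$

Since $1,g,\dots,g^{r-1}$ is a basis, the hyperplanes $y_i:=T^{-i}y$, $0\leq i<r$, are the kernels of linearly independent functionals. So they are the hyperplanes of an apartment. Let $Z$ be the cone over this apartment. The projection $P_Z$ is nonexpansive and fixes the rays through the $y_i$, whence
$$\sum_{i<r}\ell_{y_i}(x_N)\leq\sum_{i<r}\ell_{y_i}(P_Zx_N)=0 .$$
Therefore $\ell_y(T^ix_N)\leq0$ for some $i<r$, and $r\,d(x_N,Tx_N)\geq d(x_N,T^ix_N)\geq1/(2r)$.
\end{proof}

In these examples $16s\leq q^6$, so $\kappa\geq r/24$. Hence the factor $\kappa^{-1/4}$ in Theorem~\ref{quant} cannot be replaced by any function which is $o(\kappa^{-2})$. We do not know the optimal exponent. For $q=2$, the anchor is used at about half of the $N$ steps, and the residual is polynomially small in $N$ for all unitary operators but at least of order $(\log N)^{-2}$ in a CAT(0) space. For $r$ fixed and $q\to\infty$, we have $\rho\to0$ while the residual stays bounded away from $0$, so the dependence on the sparsity $s$ cannot be removed either.

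\end{document}
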